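# A Square-Root Law for Tight Privacy Accounting at Cryptographically Small $\delta$

Claude

*Autonomous unpublished manuscript*

## Abstract

Tight privacy guarantees for correlated noise with random batching are obtained by Monte Carlo accounting, made formal by the estimate-verify-release (EVR) paradigm. This takes about $1/\delta$ samples, which rules out cryptographically small $\delta$. We show that the cost can be avoided. For every nonnegative matrix mechanism with $b$ equally likely participation patterns, the optimal noise multiplier is $(1\pm\eta)S\sqrt{2\log(1/\delta)}$ as soon as $\delta$ is below a fixed *inverse polynomial* in $b$. The constant $S$ is given by a variational formula and does not depend on $\delta$. One can therefore verify privacy at the polynomial level and then rescale the noise. For fixed $\varepsilon$ and $\eta$, this gives an accountant that finds the optimal noise within a factor $1+\eta$, in time polynomial in the size of the mechanism and linear in $\log(1/\delta)$. The law extends to Poisson subsampling. The polynomial threshold is optimal up to its exponent, and the law fails at that threshold without nonnegativity.

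## 1 Introduction

Private training gains accuracy from two sources: random batching, and noise that is correlated across iterations by a matrix mechanism. When both are used, the privacy loss is no longer a sum of independent terms, and composition-based accountants do not give the exact privacy curve.

Wang et al. [WMW+23] introduced Monte Carlo (MC) accounting, together with the EVR paradigm that turns an MC test into a formal guarantee. Choquette-Choo et al. [CGH+25] observed that this method needs no composition structure, and applied it to matrix mechanisms with balls-in-bins batching. It is now the standard tool for near-exact accounting in this setting [DG26, MG26].

**Motivation: verification costs $1/\delta$.** Wang et al. argue that $\delta$ should be smaller than any inverse polynomial [WMW+23, Remark 6]. A simple MC verifier then needs superpolynomial time. Better samplers are known for independent noise [WMW+23, Chu+25], and [CGH+25, Section 1.4] asks whether the sample complexity can be substantially reduced for correlated noise. The sampling-free bounds of [SK26] avoid the cost, but are not guaranteed to be tight. This leaves the following question: *can the noise of an arbitrary amplified matrix mechanism be calibrated almost exactly, in time polynomial in its size and in $\log(1/\delta)$?*

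We show that it can, for every mechanism covered by [CGH+25]. There are three contributions.

**A square-root law with a polynomial threshold.** Fix $\varepsilon$ and $\eta$, and let $b$ be the number of batches per epoch. There is a threshold $\delta_0=b^{-O(1)}$ such that, for every nonnegative strategy matrix, every number of epochs and every $\delta\le\delta_0$, the optimal noise multiplier is
$$\sigma^*(\varepsilon,\delta)=(1\pm\eta)\,S\sqrt{2\log(1/\delta)}$$
(Theorem 4). For a fixed mechanism and $\delta\to0$, this is a classical Laplace asymptotic. The new fact is that it holds uniformly over mechanisms at a level that simulation reaches in polynomial time.

**A polynomial-time verifier and accountant for arbitrarily small $\delta$.** We run the simple MC verifier at $\delta_0$ and multiply the noise by about $\sqrt{\log(1/\delta)/\log(1/\delta_0)}$. The result is formally $(\varepsilon,\delta)$-DP, and its noise is within $1+O(\eta)$ of optimal. The number of samples is $b^{O(1)}\log(1/\delta)$ (Theorems 7 and 8).

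**Poisson subsampling.** Here the dominating mixture has $2^n$ components, which [CGH+25] lists as a second obstacle. We prove the same law for small sampling rates, with a constant $S$ determined by a mixture of only $n$ components. The same accountant therefore applies (Theorem 6 and Corollary 9).

## 2 Noise Calibration: a Rare-Event Problem

This section recalls how accounting for matrix mechanisms reduces to a tail estimate for a Gaussian mixture.

**Symbols and notations.** Logarithms are natural and $|\cdot|$ is the Euclidean norm. We write $\Phi$ for the standard normal CDF and $t(\delta):=\sqrt{2\log(1/\delta)}$. The hockey-stick divergence is $\mathsf E_{e^\varepsilon}(P\|Q):=\mathbb E_Q[(P/Q-e^\varepsilon)_+]$. A mechanism is $(\varepsilon,\delta)$-DP if this divergence is at most $\delta$ for its outputs on every ordered pair of adjacent datasets. Adjacent datasets differ by zeroing out the gradients of one example.

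**Matrix mechanisms and their dominating pair.** A matrix mechanism with $n$ iterations releases $CX+\sigma Z$. The strategy matrix $C\in\mathbb R^{n\times n}$ is lower triangular and entrywise nonnegative, and $Z$ is standard Gaussian. Row $i$ of $X$ is the sum of the gradients in batch $i$, which have norm at most one and may depend on earlier outputs. Each example independently draws a participation vector $x\in\{0,1\}^n$.

**Lemma 1** ([CGST24, Lemma 4.5]; [CGH+25, Lemmas 3.2 and 3.3]). *Let $P_\sigma:=\mathbb E_x\,\mathcal N(Cx,\sigma^2I)$ and $Q_\sigma:=\mathcal N(0,\sigma^2I)$. The mechanism is $(\varepsilon,\delta)$-DP for all gradient functions if both*
$$\delta^+(\sigma):=\mathsf E_{e^\varepsilon}(P_\sigma\|Q_\sigma)\quad\text{and}\quad\delta^-(\sigma):=\mathsf E_{e^\varepsilon}(Q_\sigma\|P_\sigma)$$
*are at most $\delta$.*

The condition is also necessary: give one example a fixed unit gradient and all others the zero gradient. Both functions $\delta^\pm$ are nonincreasing in $\sigma$, by post-processing. The optimal noise multiplier is
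$$\sigma^*(\varepsilon,\delta):=\inf\{\sigma:\ \delta^+(\sigma)\le\delta\text{ and }\delta^-(\sigma)\le\delta\}.$$

**Definition 2.** A *$b$-mixture* is a family $P_\sigma=\sum_iw_i\,\mathcal N(v_i,\sigma^2I)$ with all weights $w_i\ge1/b$ and with means $v_i\in\mathbb R^n_{\ge0}$ that are not all zero.

In balls-in-bins batching, an example picks one of $b$ batches uniformly and stays in it in every epoch. This gives a $b$-mixture for any number of epochs. One sample of its privacy loss costs $O(bn)$ real arithmetic operations.

## 3 The Square-Root Law

### 3.1 Mixtures with Polynomially Many Components

**Definition 3.** The *scale* of a mixture at level $\varepsilon>0$ is
$$S=S_\varepsilon:=\max_\pi\frac{\left|\sum_i\pi_iv_i\right|}{\varepsilon+\mathrm{KL}(\pi\|w)},$$
where $\pi$ ranges over probability vectors on the components.

For a single Gaussian, $S$ is the sensitivity divided by $\varepsilon$. For a mixture, an attacker may reweight the participation patterns, and pays the relative entropy of the reweighting.

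**Theorem 4** (Square-root law). *There are an absolute constant $c$ and a function $R_0$ with the following property. Let $\varepsilon>0$ and $0<\eta\le1/100$, and put*
$$R:=\max\{\varepsilon+\log b,\ \varepsilon^5,\ \log^5(1/\varepsilon),\ R_0(\eta)\},\qquad\delta_0:=\exp(-c\,\eta^{-7}R).$$
*For every $b$-mixture, in every dimension, and every $\delta\le\delta_0$:*

*(a) if $\sigma\ge(1+\eta)S\,t(\delta)$, then $\delta^+(\sigma)\le\delta$ and $\delta^-(\sigma)\le\delta$;*

*(b) if $\sigma\le(1-\eta)S\,t(\delta)$, then $\delta^+(\sigma)>\delta$.*

In particular, $1/\delta_0=O_{\varepsilon,\eta}(b^{c/\eta^7})$. The proof is in Appendix B.

**Why a polynomial threshold suffices (Overview).** Normalize $S=1$, so that the means have norm up to about $\log b$. At the output $\sigma(g+\sigma z)$, the likelihood ratio is
$$\sum_iw_i\,\xi_i(g)\,e^{\langle v_i,z\rangle},\qquad\xi_i(g):=\exp\Big(\frac{\langle v_i,g\rangle}{\sigma}-\frac{|v_i|^2}{2\sigma^2}\Big).$$
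By Gaussian isoperimetry, it is enough to bound this sum by $e^\varepsilon$ for a typical Gaussian $g$ and all $z$ of norm slightly below one. Without the factors $\xi_i$, this is just the definition of $S$.

However, the factors are guaranteed to be close to one only when $\sigma^2\gg\log^2b$, which would give a quasi-polynomial threshold. When $\sigma^2=O(\log b)$, they can move almost all the weight to a polynomially small fraction of the components.

We show that this random reweighting nevertheless barely increases the scale. Suppose that it produces a distribution with too large a mean. We draw many independent copies from that distribution, average out $g$, and condition on some of the copies. This leaves two almost independent copies whose expected inner product is still too large. For nonnegative vectors, an inequality for the moments of the inner product rules this out.

Neither the polynomial threshold nor nonnegativity can be dropped, as we prove in Appendix E.

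**Proposition 5.** *Fix $\varepsilon>0$ and $0<\eta\le1/100$.*

*(i) For one epoch of DP-SGD with balls-in-bins batching and all large $b$, conclusion (a) fails at $\delta=b^{-1/(8\eta)}$.*

*(ii) If the means may have negative entries, conclusion (a) fails for a sequence of mixtures with $\delta=b^{-\omega(1)}$.*

### 3.2 Poisson Subsampling

Now let $x$ have independent Bernoulli($q$) entries, and let $T:=nq\ge1$ be the number of epochs. The *column mixture* of $C\ne0$ is the $n$-mixture with uniform weights whose means are the columns of $C$.

**Theorem 6.** *Fix $\varepsilon>0$ and $0<\eta\le1/100$. There are $q_0,K>0$ such that the following holds for all $q\le q_0$ and all nonnegative $C\neq0$. Let $S$ be the scale of the column mixture at level $\varepsilon':=\log(1+\varepsilon/T)$. Then conclusions (a) and (b) of Theorem 4 hold for the Poisson pair at level $\varepsilon$, for every*
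$$\delta\le\delta_1:=\exp\big(-K(\log n+\log^5T)\big).$$

The proof, in Appendix C, compares the two likelihood ratios along a Brownian path.

## 4 Monte Carlo Verifier for Arbitrarily Small $\delta$

For $\delta>\delta_0$, the verifier of [WMW+23] already runs in polynomial time. We therefore assume $\delta\le\delta_0$. Our only sampling routine is their simple estimator, applied at level $\delta_0$.

**The test.** $\mathrm{Test}(\sigma,\beta)$ draws $N=\lceil12\log(1/\beta)/\delta_0\rceil$ independent samples $y\sim P_\sigma$. It passes if the average of $(1-e^\varepsilon Q_\sigma(y)/P_\sigma(y))_+$ is at most $\delta_0/2$.

> **Algorithm 1: EVR with rescaling**
>
> **Input:** a matrix mechanism whose pair is a $b$-mixture, and an estimate $\sigma^{\rm est}$ of $\sigma^*(\varepsilon,\delta_0/4)$.
>
> 1. If $\mathrm{Test}(\sigma^{\rm est},\delta)$ fails, output $\bot$.
> 2. Otherwise run the mechanism with noise multiplier $\frac{1+\eta}{1-\eta}\cdot\frac{t(\delta)}{t(\delta_0)}\cdot\sigma^{\rm est}$.

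**Theorem 7.** *Algorithm 1 is $(\varepsilon,\delta)$-DP for every data-independent $\sigma^{\rm est}$. If $1\le\sigma^{\rm est}/\sigma^*(\varepsilon,\delta_0/4)\le1+\eta$, then it outputs $\bot$ with probability at most $\delta$, and its noise multiplier is at most $(1+8\eta)\,\sigma^*(\varepsilon,\delta)$.*

The proofs for this section and the next are in Appendix D.

## 5 Monte Carlo Accountant for Arbitrarily Small $\delta$

A grid search supplies the estimate and removes the possibility of aborting. Let $\Delta:=\max_i|v_i|$.

> **Algorithm 2: MC accountant with rescaling**
>
> 1. Put $I=\lceil\log_{1+\eta}(R/\varepsilon)\rceil$, and $\sigma_i=(1+\eta)^{1-i}\,t(\delta_0/4)\,\Delta/\varepsilon$ for $0\le i\le I$.
> 2. Run $\mathrm{Test}\big(\sigma_i,\delta/(2I+2)\big)$ for each $i$. Let $\sigma^{\rm est}$ be the smallest $\sigma_i$ that passes, or $\sigma_0$ if none does.
> 3. Return $\widehat\sigma=\frac{1+\eta}{1-\eta}\cdot\frac{t(\delta/2)}{t(\delta_0)}\cdot\sigma^{\rm est}$.

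**Theorem 8.** *For every $b$-mixture and every $\delta\le\delta_0$, with probability at least $1-\delta/2$,*
$$\sigma^*(\varepsilon,\delta/2)\le\widehat\sigma\le(1+8\eta)\,\sigma^*(\varepsilon,\delta).$$
*Running the mechanism with noise multiplier $\widehat\sigma$ is $(\varepsilon,\delta)$-DP, with the accountant's randomness included. The number of samples is $O_{\varepsilon,\eta}\big(b^{O(\eta^{-7})}\log(1/\delta)\big)$.*

**Corollary 9.** *In the setting of Theorem 6, with $K$ large enough, apply Algorithm 2 to the column mixture at level $\varepsilon'$. For every $\delta\le\delta_1$, the accuracy and privacy guarantees of Theorem 8 hold for the Poisson-subsampled mechanism. For fixed $\varepsilon,\eta$ and $T\le\exp(\log^{1/5}n)$, the running time is $n^{O(1)}\log(1/\delta)$.*

## 6 Conclusion & Limitations

For nonnegative matrix mechanisms, the optimal noise at one inverse-polynomial value of $\delta$ determines it, up to a factor $1+O(\eta)$, at all smaller values. This gives a polynomial-time approximation scheme for noise calibration at cryptographically small $\delta$.

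**Limitations.** The exponent in the threshold lies between $\Omega(1/\eta)$ and $O(\eta^{-7})$. Our constants are effective but far too large for deployment, and we report no experiments. Tightness is measured in the noise multiplier, not as relative error in $\delta$. The bounds are only quasi-polynomial when $1/\varepsilon$, or the number of Poisson epochs, is polynomially large.

## References

- [AAC+22] W. Alghamdi, S. Asoodeh, F. Calmon, J. F. Gomez, O. Kosut, L. Sankar, F. Wei. The saddle-point accountant for differential privacy. arXiv:2208.09595.
- [ABI86] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- [BKS14] B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. *STOC*, 2014.
- [Bor75] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- [CD16] S. Chatterjee, A. Dembo. Nonlinear large deviations. *Adv. Math.*, 2016.
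- [CGH+25] C. Choquette-Choo, A. Ganesh, S. Haque, T. Steinke, A. Thakurta. Near exact privacy amplification for matrix mechanisms. arXiv:2410.06266.
- [CGST24] C. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. Privacy amplification for matrix mechanisms. *ICLR*, 2024.
- [Chu+25] L. Chua et al. Balls-and-bins sampling for DP-SGD. *AISTATS*, 2025.
- [DG26] A. Dong, A. Ganesh. Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338.
- [Eld18] R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*, 2018.
- [FS26] V. Feldman, M. Shenfeld. Efficient privacy loss accounting for subsampling and random allocation. 2026.
- [GHS99] P. Glasserman, P. Heidelberger, P. Shahabuddin. Asymptotically optimal importance sampling and stratification for pricing path-dependent options. *Math. Finance*, 1999.
- [GLW21] S. Gopi, Y. T. Lee, L. Wutschitz. Numerical composition of differential privacy. *NeurIPS*, 2021.
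- [JKR19] V. Jain, F. Koehler, A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.
- [MG26] R. McKenna, A. Ganesh. Better batches, better privacy: random allocation for DP-BandMF. arXiv:2610.12712.
- [Mon08] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecomm.*, 2008.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- [SK26] J. Schuchardt, N. Kalinin. Sampling-free privacy accounting for matrix mechanisms under random allocation. arXiv:2601.21636.
- [WMW+23] J. T. Wang, S. Mahloujifar, T. Wu, R. Jia, P. Mittal. A randomized approach to tight privacy accounting. arXiv:2304.07927.

## Appendix A: Extended Related Work

**Privacy accounting.** FFT and saddle-point accountants [GLW21, AAC+22] require a privacy loss that is a sum of independent terms. For balls-in-bins batching with $C=I$, the likelihood ratio is itself a sum of independent terms, which [Chu+25] and [FS26] exploit. For general $C$, [CGST24] and [SK26] give upper bounds by conditional composition and by Rényi divergences. The MC accountants of [CGH+25, DG26, MG26] verify at the target $\delta$. Our estimator, and the argument that absorbs a verifier's error into $\delta$, are from [WMW+23]. Verifying a grid of candidates, so as never to abort, appears in [DG26].

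**Large deviations.** For a fixed sum of lognormals and small volatility, the tail exponent is a constrained maximum of the kind in Definition 3; see [GHS99]. Nonlinear large deviations [CD16, Eld18] gives non-asymptotic mean-field formulas under low-complexity conditions on the gradient. Those conditions do not involve the signs of the means, whereas Theorem 4 depends on them by Proposition 5(ii).

**Techniques.** The conditioning step in Lemma 13 is the pinning, or correlation rounding, argument of [Mon08, RT12], which [JKR19] applied to mean-field bounds. Lemma 11 reweights a distribution by monomials, a device used in [BKS14] for polynomials with nonnegative coefficients.

## Appendix B: Proofs for the Square-Root Law

### B.1 Overview

Divide the means and $\sigma$ by $S$, and regard $w$ as the law of a finitely supported random vector $u\in\mathbb R^n_{\ge0}$. Write $\bar\pi:=\mathbb E_\pi u$. Definition 3 becomes
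$$|\bar\pi|\le\varepsilon+\mathrm{KL}(\pi\|w)\quad\text{for all }\pi,\tag{1}$$
with equality for some $\pi$. Point masses give $|u|\le\varepsilon+\log b\le R$. The Gibbs variational principle, $\log\mathbb E_we^f=\max_\pi[\mathbb E_\pi f-\mathrm{KL}(\pi\|w)]$, gives the dual form
$$\max_{|z|=1}\log\mathbb E_we^{\langle u,z\rangle}=\varepsilon.\tag{2}$$

Put
$$\theta:=\eta/100,\qquad\lambda:=\frac{\theta^2}{4R},\qquad\zeta:=e^{-R^{1/4}},\qquad r:=1-9\theta.$$
Besides nonnegativity and $S=1$, we use only
$$|u|\le R,\qquad e^{-R^{1/5}}\le\varepsilon\le R^{1/5},\qquad\sigma^2\ge1040\,\theta^{-7}R.\tag{3}$$
Throughout, $R$ is large in terms of $\theta$ alone; this defines $R_0$. The notation $o(\cdot)$ refers to $R\to\infty$ with $\theta$ fixed, uniformly in everything else. Note that $\zeta=o(\lambda\varepsilon^2)$ and $\zeta=o(\varepsilon)$.

**Proposition 10.** *Under these assumptions,*
$$e^{-(1+3\theta)^2\sigma^2/2}\le\delta^+(\sigma)\qquad\text{and}\qquad\delta^\pm(\sigma)\le e^{-(1-11\theta)^2\sigma^2/2}.$$

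*Proof of Theorem 4.* Choose $c$ so that $t(\delta_0)^2\ge4\cdot1040\,\theta^{-7}R$. Then both values $\sigma=(1\pm\eta)t(\delta)$ satisfy (3). Since $(1+\eta)(1-11\theta)\ge1>(1-\eta)(1+3\theta)$, Proposition 10 gives the claims at these two values. Monotonicity in $\sigma$ gives the rest. ∎

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Define the unnormalized measure $w_g$ and its total mass by
$$w_g(u):=w(u)\exp\Big(\frac{\langle u,g\rangle}\sigma-\frac{|u|^2}{2\sigma^2}\Big),\qquad L(g):=\sum_uw_g(u).$$
Then $\delta^+=\mathbb E_\gamma(L-e^\varepsilon)_+$ and $\delta^-=\mathbb E_\gamma(1-e^\varepsilon L)_+$. The function $\log L$ is convex and $(R/\sigma)$-Lipschitz, and
$$L(g+\sigma z)=\sum_uw_g(u)e^{\langle u,z\rangle}.$$
For a pair of components, we call $G:=\langle u,u'\rangle\in[0,R^2]$ their *overlap*.

### B.2 Moment Bound for the Overlap

The first lemma is the essential use of nonnegativity.

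**Lemma 11.** *Let $\pi\le e^Hw$ be a probability measure and $k\ge1$ an integer. If $J_k:=(\mathbb E_{\pi\otimes\pi}G^k)^{1/(2k)}$ is positive, then*
$$J_k\le H+\varepsilon+1+2k\log(R/J_k).$$

*Proof.* For a word $\mathbf i\in[n]^k$, let $u^{\mathbf i}:=u_{i_1}\cdots u_{i_k}\ge0$. Expanding the power gives
$$A_k:=\mathbb E_{\pi\otimes\pi}G^k=\sum_{\mathbf i}(\mathbb E_\pi u^{\mathbf i})^2.$$
Draw $\mathbf i$ with probability $(\mathbb E_\pi u^{\mathbf i})^2/A_k$, and let $\pi_{\mathbf i}$ be the probability measure proportional to $u^{\mathbf i}\pi$. By monotonicity of $L^p$ norms,
$$\mathbb E_{\mathbf i}|\bar\pi_{\mathbf i}|^2=A_{k+1}/A_k\ge A_k^{1/k}=J_k^2.$$

Put $Z_{\mathbf i}:=\mathbb E_\pi(u^{\mathbf i})^2/(\mathbb E_\pi u^{\mathbf i})^2\ge1$. Jensen's inequality gives $\mathrm{KL}(\pi_{\mathbf i}\|\pi)\le\log Z_{\mathbf i}$. By (1), therefore, $|\bar\pi_{\mathbf i}|\le\varepsilon+H+\log Z_{\mathbf i}$. Moreover,
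$$\mathbb E_{\mathbf i}Z_{\mathbf i}\le\mathbb E_\pi|u|^{2k}/A_k\le(R/J_k)^{2k}.$$
The function $Z\mapsto(H+\varepsilon+1+\log Z)^2$ is increasing and concave on $[1,\infty)$. A second application of Jensen's inequality finishes the proof. ∎

**Lemma 12.** *Let $J\ge R^{1/3}$, and let $\pi\le e^{(1-3\theta)J}w$ be a probability measure.*

*(a) We have $\mathbb E_{\pi\otimes\pi}e^{\lambda G}\le\exp(\lambda J^2+\zeta)$.*

*(b) If $\lambda J^2\le\theta$, then $\mathbb E_{\pi\otimes\pi}e^{\lambda G}\le1+(1+\theta)\lambda|\bar\pi|^2+\zeta$.*

*Proof.* For $y\in[J,R]$, let $k:=\lfloor\theta y/(2\log(2R/y))\rfloor$. Since $R$ is large, $k\ge1$ and $\varepsilon+1\le\theta J$.

If $J_k>(1-\theta)y$, Lemma 11 would give $J_k\le(1-2\theta)y+2k\log(2R/y)\le(1-\theta)y$. Hence $J_k\le(1-\theta)y$, and Markov's inequality yields
$$\Pr[G>y^2]\le e^{-2\theta k}\le\exp\Big(-\frac{\theta^2y}{2\log(2R/y)}\Big)\le e^{-\lambda y^2}\exp\Big(-\frac{\theta^2R^{1/3}}{4\log(2R)}\Big).$$
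In the last step we split the exponent in half and used $\log(2R/y)\le R/y$ for one half. Consequently,
$$\mathbb Ee^{\lambda G}-\mathbb Ee^{\lambda\min(G,J^2)}=\int_{J^2}^\infty\lambda e^{\lambda s}\Pr[G>s]\,ds\le\lambda R^2\exp\Big(-\frac{\theta^2R^{1/3}}{4\log(2R)}\Big)\le\zeta.$$
Part (a) follows. For (b), use $e^s\le1+(1+\theta)s$ on $[0,\theta]$ and $\mathbb EG=|\bar\pi|^2$. ∎

We apply Lemma 12 after a truncation. Let $\rho$ be a law on pairs and $U$ a set of components. Put $\pi_U:=\pi(\cdot\mid U)$ and $\rho_U:=\rho(\cdot\mid U\times U)$. The chain rule gives $\rho(U\times U)\,\mathrm{KL}(\rho_U\|\pi_U\otimes\pi_U)\le\mathrm{KL}(\rho\|\pi\otimes\pi)$. By the Gibbs principle,
$$\lambda\,\mathbb E_{\rho_U}G\le\frac{\mathrm{KL}(\rho\|\pi\otimes\pi)}{\rho(U\times U)}+\log\mathbb E_{\pi_U\otimes\pi_U}e^{\lambda G}.\tag{4}$$

### B.3 Averaging Out the Noise

The next lemma turns a bound on entropy relative to the random measure $w_g$ into a bound relative to $w$.

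**Lemma 13.** *Let $0<j\le R$ and $\kappa\le j$, and let $\gamma(\mathcal B)\ge e^{-R}$. Let $(\pi_g)_{g\in\mathcal B}$ be a measurable family of probability measures with*
$$|\bar\pi_g|\le2j,\qquad\sum_u\pi_g(u)\log\frac{\pi_g(u)}{w_g(u)}\le\kappa.$$
*Then there is a probability measure $\nu$ on $\mathcal B$ such that $\pi:=\mathbb E_\nu\pi_g$ and $\rho:=\mathbb E_\nu[\pi_g\otimes\pi_g]$ satisfy*
$$\mathrm{KL}(\pi\|w)\le\kappa+\theta j,\qquad\mathrm{KL}(\rho\|\pi\otimes\pi)\le\theta^3\lambda j^2.$$

*Proof.* Draw $g\sim\gamma(\cdot\mid\mathcal B)$, and then $u^{(1)},u^{(2)},\dots$ independently from $\pi_g$. Let $D_\alpha$ be the relative entropy of the law of the first $\alpha$ copies with respect to $w^{\otimes\alpha}$.

Compare this with a reference experiment in which the $\alpha$ copies are independent with law $w$, and then $g\sim\mathcal N(\sigma^{-1}\sum_iu^{(i)},I)$. Its density with respect to counting measure times $\gamma$ is
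$$\prod_{i\le\alpha}w_g(u^{(i)})\cdot\exp\Big(-\sigma^{-2}\sum_{i<i'}\langle u^{(i)},u^{(i')}\rangle\Big).$$
In the original experiment, each overlap has conditional mean $|\bar\pi_g|^2\le4j^2$. Computing the relative entropy of the two joint laws and discarding $g$, we get
$$D_\alpha\le R+\alpha\kappa+2\alpha^2j^2/\sigma^2.$$
Put $\Gamma:=8R/(\theta^5j)$ and $\ell:=\lceil8\Gamma/\theta\rceil\le65R/(\theta^6j)$. For $\alpha\in\{\ell,2\ell\}$, both $R/\alpha$ and $2\alpha j^2/\sigma^2$ are at most $\theta j/4$, by (3). Thus
$$D_\alpha/\alpha\le\kappa+\theta j/2\le2j\qquad(\alpha\in\{\ell,2\ell\}).$$

Let $h_k$ be the expected relative entropy, with respect to $w$, of the law of $u^{(k+1)}$ given the first $k$ copies. The chain rule gives $D_\alpha=\sum_{k<\alpha}h_k$. By exchangeability,
$$h_{k+1}-h_k=I_k:=I\big(u^{(k+1)};u^{(k+2)}\mid u^{(1)},\dots,u^{(k)}\big)\ge0.$$
Hence $h_\ell\le D_{2\ell}/\ell\le4j$, and
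$$\frac1\ell\sum_{k<\ell}(h_k+\Gamma I_k)\le\frac{D_\ell}\ell+\frac{\Gamma h_\ell}\ell\le\kappa+\theta j.$$
So for some $k$ and some value of the first $k$ copies, the conditional law $\nu$ of $g$ satisfies
$$\mathrm{KL}(\pi\|w)+\Gamma\,\mathrm{KL}(\rho\|\pi\otimes\pi)\le\kappa+\theta j.$$
Both terms are nonnegative, and $2j/\Gamma=\theta^3\lambda j^2$. ∎

### B.4 Typical Noise Preserves the Scale

We treat large and small values of $\langle u,z\rangle$ separately. Put $m_0:=\lceil2R^{1/3}\rceil$. For an integer $m\ge m_0$, call $g$ *$m$-heavy* if some unit vector $z$ satisfies
$$w_g\{u:\langle u,z\rangle\ge m\}\ge e^{-(1-8\theta)m}.$$
This forces $m\le R$. Call $g$ *light* if it is not $m$-heavy for any $m\ge m_0$.

**Lemma 14.** *A standard Gaussian $g$ is light with probability $1-o(1)$.*

*Proof.* Let $\mathcal B_m$ be the event that $m$ is the largest integer for which $g$ is $m$-heavy. There are at most $R$ such events, so it suffices to show $\gamma(\mathcal B_m)<e^{-R}$. Suppose otherwise.

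For $g\in\mathcal B_m$, let $\pi_g$ be the normalized restriction of $w_g$ to a witnessing halfspace. The support of $w$ is finite, so this choice can be made measurably. Then $\pi_g\le e^{(1-8\theta)m}w_g$. By maximality of $m$, for every unit $z'$ and every integer $i\ge1$,
$$\pi_g\{\langle u,z'\rangle\ge m+i\}\le e^{-(1-8\theta)i}.$$
Therefore $|\bar\pi_g|\le m+3\le2m$. Lemma 13, with $j=m$ and $\kappa=(1-8\theta)m$, gives $\nu,\pi,\rho$ with
$$\mathrm{KL}(\pi\|w)\le(1-7\theta)m,\qquad\mathrm{KL}(\rho\|\pi\otimes\pi)\le\theta^3\lambda m^2.$$

Let $U:=\{\log(\pi/w)\le(1-5\theta)m\}$. We have $\mathbb E_\pi(\log(\pi/w))_+\le\mathrm{KL}(\pi\|w)+1\le(1-6\theta)m$, so Markov's inequality gives $\pi(U)\ge\theta$. It follows that
$$\pi_U\le e^{(1-4\theta)m}w,\qquad\rho(U\times U)=\mathbb E_\nu\,\pi_g(U)^2\ge\theta^2.$$
Each $\pi_g$ is supported in a halfspace $\{\langle u,z\rangle\ge m\}$, so
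$$\mathbb E_{\rho_U}G=\frac{\mathbb E_\nu\big|\mathbb E_{\pi_g}[u\mathbf 1_U]\big|^2}{\mathbb E_\nu\,\pi_g(U)^2}\ge m^2.$$
On the other hand, (4) and Lemma 12(a) with $J=(1-\theta)m$ give
$$\mathbb E_{\rho_U}G\le\theta m^2+(1-\theta)^2m^2+\zeta/\lambda<m^2.$$
This is a contradiction. ∎

Call $g$ *good* if $\log L(g)\ge-\theta\varepsilon$ and $\log L(g+\sigma z)\le\varepsilon$ for all $|z|\le r$.

**Lemma 15.** *A standard Gaussian $g$ is good with probability $1-o(1)$.*

*Proof.* Since $\sigma^{-2}\le\lambda$ and $|\bar w|\le\varepsilon$, Lemma 12(b) with $\pi=w$ and $J=R^{1/3}$ gives
$$\mathrm{Var}_\gamma(L)=\mathbb E_{w\otimes w}e^{G/\sigma^2}-1\le2\lambda\varepsilon^2+\zeta.\tag{5}$$
This is $o(\min(\varepsilon^2,1))$, so $|\log L(g)|\le\theta\varepsilon$ with probability $1-o(1)$. By Lemma 14, it remains to bound the probability of the light $g$ for which
$$|\log L(g)|\le\theta\varepsilon\qquad\text{and}\qquad M(g):=\max_{|z|\le r}\log L(g+\sigma z)>\varepsilon.$$

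*The maximizing tilt.* For such $g$, let $z_g$ be the lexicographically first maximizer. Put $\pi_g:=e^{\langle u,z_g\rangle-M(g)}w_g$ and $j_g:=|\bar\pi_g|$. The gradient of the objective at $z_g$ is $\bar\pi_g$. Convexity gives $M(g)\le\log L(g)+rj_g$, so $j_g\ge\varepsilon/2$. First-order optimality gives $z_g=r\bar\pi_g/j_g$. Therefore
$$\sum_u\pi_g\log(\pi_g/w_g)=rj_g-M(g)\le rj_g-\varepsilon.$$

Let $X_g:=\langle u,\bar\pi_g/j_g\rangle\in[0,R]$, which has mean $j_g$ under $\pi_g$. As $g$ is light, for integers $m\ge m_0$ we have
$$\pi_g\{m\le X_g<m+1\}\le e^{r(m+1)-(1-8\theta)m}\le e^{1-\theta m}.$$
Summing over $m$ gives
$$\mathbb E_{\pi_g}[X_g;\,X_g\ge m_0]\le\zeta,\qquad\text{and hence}\qquad j_g\le m_0+1.\tag{6}$$

*Averaging.* Divide $[\varepsilon/2,m_0+1]$ into at most $R$ intervals $[j,(1+\theta)j)$. It suffices to show that, for each interval, the $g$ under consideration with $j_g$ in that interval have probability below $e^{-R}$. Suppose this fails for some $j$. Lemma 13 with $\kappa=(1-8\theta)j-\varepsilon$ gives $\nu,\pi,\rho$ with
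$$\mathrm{KL}(\pi\|w)\le(1-7\theta)j-\varepsilon,\qquad\mathrm{KL}(\rho\|\pi\otimes\pi)\le\theta^3\lambda j^2.$$
By (1), $|\bar\pi|\le(1-7\theta)j$.

*Truncation.* Let $H:=R^{2/5}$, $U:=\{\log(\pi/w)\le H\}$ and $p:=\pi(U^c)$. Every summand in $\mathrm{KL}(\pi\|w)=\sum[\pi\log(\pi/w)-\pi+w]$ is nonnegative, so $p\le j/(H-1)$. Thus $p=o(1)$ and $m_0p=o(j)$. By (6),
$$\mathbb E_{\rho_U}G\ge\mathbb E_\nu\big|\mathbb E_{\pi_g}[u\mathbf 1_U]\big|^2\ge\big(\mathbb E_\nu\mathbb E_{\pi_g}[X_g\mathbf 1_U]\big)^2\ge(j-m_0p-\zeta)^2=(1-o(1))j^2.$$

Nonnegativity gives $|\bar\pi_U|\le|\bar\pi|/(1-p)\le(1-6\theta)j$. Also $\pi_U\le e^{H+1}w$ and $\rho(U\times U)\ge1/2$. Now (4) and Lemma 12(b) with $J=2H$ give
$$\mathbb E_{\rho_U}G\le2\theta^3j^2+(1+\theta)(1-6\theta)^2j^2+\zeta/\lambda\le(1-\theta)j^2.$$
This is a contradiction. ∎

### B.5 Proof of Proposition 10

We use the Gaussian isoperimetric inequality [Bor75]: if $\gamma(\mathcal G)\ge1/2$, then $\gamma\{\mathrm{dist}(\cdot,\mathcal G)>y\}\le\Phi(-y)\le e^{-y^2/2}$ for all $y\ge0$. Take $\mathcal G$ to be the closed set of good points.

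**Upper bound on $\delta^+$.** With $a:=R/\sigma$, the Lipschitz bound gives $\log L(g)\le\varepsilon+a\,(\mathrm{dist}(g,\mathcal G)-r\sigma)_+$. Hence
$$\delta^+\le e^\varepsilon\int_0^\infty ae^{ay}e^{-(r\sigma+y)^2/2}\,dy\le\frac{a}{r\sigma-a}\,e^{\varepsilon-r^2\sigma^2/2}\le e^{-(1-11\theta)^2\sigma^2/2},$$
because $2a\le r\sigma$ and $\varepsilon\le\theta\sigma^2$.

**Upper bound on $\delta^-$.** Let $g$ be good, $|z|\le r$ and $\tau:=1-2\theta$. By convexity,
$$\log L(g-\tau\sigma z)\ge(1+\tau)\log L(g)-\tau\log L(g+\sigma z)\ge-\varepsilon.$$
So $L\ge e^{-\varepsilon}$ within distance $\tau r\sigma\ge(1-11\theta)\sigma$ of $\mathcal G$, which gives the bound. This step uses only convexity of $\log L$ and $\gamma(\mathcal G)\ge1/2$.

**Lower bound on $\delta^+$.** Let $z$ attain (2). Taking absolute values of its coordinates, we may assume $z\ge0$, so that $X:=\langle u,z\rangle\in[0,R]$. Keep only the statistic $y=\langle g,z\rangle$. For $y\ge(1+2\theta)\sigma$, its likelihood ratio is
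$$\mathbb E_w\exp\Big(\frac{Xy}\sigma-\frac{X^2}{2\sigma^2}\Big)\ge\mathbb E_we^{(1+\theta)X}\ge e^{(1+\theta)\varepsilon}.$$
By post-processing, $\delta^+\ge\theta\varepsilon\,\Phi(-(1+2\theta)\sigma)$. Finally, $\Phi(-y)\ge e^{-y^2/2}/(4y)$ for $y\ge2$, and (3) gives $\theta\varepsilon/(8\sigma)\ge e^{-\theta\sigma^2}$. The claimed bound follows. ∎

## Appendix C: Proofs for Poisson Subsampling

*Proof of Theorem 6.* Normalize the columns $c_i$ of $C$ so that $S=1$. Keep the notation $\theta,\lambda,\zeta,r$, with $R:=K'(\log n+\log^5T)$ and $K'$ large in terms of $\varepsilon$ and $\theta$. In this proof, $o(1)$ may also depend on $\varepsilon$. Assume
$$\sigma^2\ge4\cdot1040\,(1+\varepsilon)\,\theta^{-7}R.$$
We have $\log(1+\varepsilon)/T\le\varepsilon'\le\varepsilon/T$, and Definition 3 gives $1\le S_{(1-\theta)\varepsilon'}\le1/(1-\theta)$. So Appendix B applies to the column mixture at both levels $\varepsilon'$ and $(1-\theta)\varepsilon'$. We show that the Poisson pair satisfies
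$$e^{-(1+4\theta)^2\sigma^2/2}\le\delta^+(\sigma),\qquad\delta^\pm(\sigma)\le e^{-(1-13\theta)^2\sigma^2/2}.$$
The theorem then follows as in Section B.1.

**Comparison of likelihood ratios.** Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\mathbb R^n$. Define
$$\xi_s(v):=\exp\Big(\frac{\langle v,B_s\rangle}\sigma-\frac{s|v|^2}{2\sigma^2}\Big),\qquad L_s:=\mathbb E_x\,\xi_s(Cx),\qquad V_s:=\frac1n\sum_i\xi_s(c_i).$$
Both $L$ and $V$ are continuous martingales starting at one. Their terminal values are the likelihood ratios of the Poisson pair and of the column mixture. Since $\langle c_i,c_{i'}\rangle\ge0$, we have $\xi_s(Cx)\le\prod_i\xi_s(c_i)^{x_i}$. Hence, pointwise,
$$L_s\le\prod_i\big(1+q(\xi_s(c_i)-1)\big)\le e^{T(V_s-1)}.\tag{7}$$

**Upper bound on $\delta^+$.** Stop $L$ when it first reaches $e^\varepsilon$. Optional stopping, (7) and Doob's inequality give
$$\delta^+\le e^\varepsilon\Pr\big[\max_sL_s\ge e^\varepsilon\big]\le e^\varepsilon\Pr\big[\max_sV_s\ge e^{\varepsilon'}\big]\le\frac{e^\varepsilon}{\theta\varepsilon'}\,\mathbb E\big(V_1-e^{(1-\theta)\varepsilon'}\big)_+.$$
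By Proposition 10 at level $(1-\theta)\varepsilon'$, the expectation is at most $e^{-(1-12\theta)^2\sigma^2/2}$. The prefactor is at most $e^{\theta\sigma^2/2}$, which gives the bound.

**Upper bound on $\delta^-$.** Define $\beta>0$ by $e^\beta-1=(1-e^{-\theta\varepsilon})/8$, and stop $L$ when it reaches $e^\beta$. The stopped value has mean one and is at most $e^\beta$. It is therefore below $e^{-\theta\varepsilon}$ with probability at most $1/8$.

By (7), Doob's inequality and (5), stopping occurs with probability at most $T^2\mathrm{Var}(V_1)/\beta^2\le3\lambda\varepsilon^2/\beta^2=o(1)$. Hence $L_1\ge e^{-\theta\varepsilon}$ with probability at least $3/4$.

By (7), a point that satisfies this inequality and is good for the column mixture at level $\varepsilon'$ is good for the Poisson likelihood ratio at level $\varepsilon$. By Lemma 15, such points have measure at least $1/2$. The argument for $\delta^-$ in Section B.5 now applies.

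**Lower bound on $\delta^+$.** By (2), there is a unit $z\ge0$ such that $X_i:=\langle c_i,z\rangle\in[0,R]$ and $y_i(a):=q(e^{aX_i}-1)$ satisfy $\sum_iy_i(1)=\varepsilon$. Put $Y:=\sum_ix_iX_i$ and
$$\Lambda(a):=\log\mathbb Ee^{aY}=\sum_i\log(1+y_i(a)).$$

Clearly $\Lambda(1)\le\varepsilon$. We claim that $\Lambda(1+\theta)\ge\varepsilon$. Otherwise each $y:=y_i(1+\theta)$ is below $e^\varepsilon$, and there are two cases.

- If $y\le\theta$, convexity gives $y_i(1)\le y/(1+\theta)\le\log(1+y)$.
- If $y>\theta$, then $y_i(1)\le qe^{X_i}\le2e^\varepsilon q^{\theta/(1+\theta)}\le\log(1+\theta)\le\log(1+y)$, for $q_0$ small enough.

Summing over $i$ gives $\varepsilon\le\Lambda(1+\theta)$, a contradiction.

Choose $a\in[1,1+\theta]$ with $\Lambda(a)=\varepsilon$. Let $\pi$ be the law of $x$ tilted by $e^{aY}$, and let $\mu:=\mathbb E_\pi Y$. The relative entropy of this tilt is $a\mu-\varepsilon\ge0$, so $\mu\ge\varepsilon/2$. Under $\pi$ the bits are independent, and
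$$\mu=\sum_i\frac{qX_ie^{aX_i}}{1+y_i(a)}\le(R+1)\sum_i\frac{y_i(a)}{1+y_i(a)}\le(R+1)\varepsilon.$$
Thus $\mathbb E_\pi Y^2\le\mu(\mu+R)\le2\theta\sigma^2\mu$.

Keep only the statistic $\langle g,z\rangle$. Where it is at least $(1+3\theta)\sigma$, the Gibbs principle bounds its log-likelihood ratio from below by
$$(1+3\theta)\mu-\theta\mu-(a\mu-\varepsilon)\ge\varepsilon+\theta\varepsilon/2.$$
So $\delta^+\ge\frac12\theta\varepsilon\,\Phi(-(1+3\theta)\sigma)\ge e^{-(1+4\theta)^2\sigma^2/2}$. ∎

## Appendix D: Proofs for Privacy and Utility

The summands in $\mathrm{Test}(\sigma,\beta)$ lie in $[0,1]$ and have mean $\delta^+(\sigma)$. The multiplicative Chernoff bounds give two facts.

- **False positives.** If $\sigma\le(1-\eta)S\,t(\delta_0)$, then $\delta^+(\sigma)>\delta_0$ by Theorem 4(b). The test passes with probability at most $e^{-N\delta_0/8}\le\beta$.
- **False negatives.** If $\delta^+(\sigma)\le\delta_0/4$, the test fails with probability at most $e^{-N\delta_0/12}\le\beta$.

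We also use $t(\delta/4)\le(1+\eta)t(\delta)$ for $\delta\le\delta_0$, and $(1+\eta)^5/(1-\eta)^2\le1+8\eta$.

*Proof of Theorem 7.* The test is independent of the data. If $\sigma^{\rm est}\le(1-\eta)S\,t(\delta_0)$, the algorithm outputs $\bot$ except with probability $\delta$, so it is $(0,\delta)$-DP. Otherwise its noise multiplier is at least $(1+\eta)S\,t(\delta)$, and it is $(\varepsilon,\delta)$-DP by Theorem 4(a) and Lemma 1.

For an estimate in the stated range, the false negative bound applies. Theorem 4(a) gives $\sigma^{\rm est}\le(1+\eta)^3S\,t(\delta_0)$, and Theorem 4(b) gives $\sigma^*(\varepsilon,\delta)\ge(1-\eta)S\,t(\delta)$. The bound on the noise follows. ∎

*Proof of Theorem 8.* Since $\Delta/R\le S\le\Delta/\varepsilon$, some grid point lies between $(1+\eta)S\,t(\delta_0/4)$ and $(1+\eta)^2S\,t(\delta_0/4)$. With probability at least $1-\delta/2$, this point passes and all grid points at most $(1-\eta)S\,t(\delta_0)$ fail. On that event,
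$$(1+\eta)S\,t(\delta/2)\le\widehat\sigma\le\frac{(1+\eta)^5}{1-\eta}\,S\,t(\delta).\tag{8}$$
Theorem 4 converts (8) into the stated bounds.

The accountant's coins are independent of the data, and with probability at least $1-\delta/2$ they select an $(\varepsilon,\delta/2)$-DP mechanism. Averaging over them gives $(\varepsilon,\delta)$-DP. The number of samples is $(I+1)\lceil12\log((2I+2)/\delta)/\delta_0\rceil$. ∎

*Proof of Corollary 9.* The threshold of the column mixture at level $\varepsilon'$ satisfies $\log(1/\delta_0)=O_{\varepsilon,\eta}(\log n+\log^5T)$. Enlarge $K$ so that $\delta_1\le\delta_0$. Then (8) holds with the scale of the column mixture, and the preceding proof applies with Theorem 6 in place of Theorem 4. ∎

## Appendix E: Proofs for Sharpness

*Proof of Proposition 5(i).* Here $v_i=e_i$ and $w_i=1/b$. Let $a:=\log(b\varepsilon/2)$. For a unit $z$ we have $e^{az_i}\le1+az_i+z_i^2e^a$. For large $b$, therefore,
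$$\frac1b\sum_ie^{az_i}\le1+\frac a{\sqrt b}+\frac\varepsilon2\le e^\varepsilon.$$
By the Gibbs principle, $S\le1/a$. By monotonicity it suffices to consider $\sigma=(1+\eta)t/a$, where $t^2=t(\delta)^2=\log b/(4\eta)$.

The function $s\mapsto(s-e^\varepsilon)_+$ is superadditive on $[0,\infty)$. So $\delta^+(\sigma)$ is at least the hockey-stick divergence of a single Gaussian mechanism at level $\varepsilon+\log b$. In particular,
$$\delta^+(\sigma)\ge(1-e^{-1})\,\Phi\Big(\frac1{2\sigma}-\sigma(\log b+\varepsilon+1)\Big).$$
As $b\to\infty$, the argument of $\Phi$ is $-\big(1+\eta-\frac{2\eta}{1+\eta}+o(1)\big)t$. The constant in parentheses is below one, so $\delta^+(\sigma)>\delta$ for large $b$. ∎

*Proof of Proposition 5(ii).* Let the mean $v$ be uniform on a $k$-wise independent multiset in $\{\pm1\}^d$, with $k=\lceil6\sqrt d\rceil$. Such a multiset exists with $\log b=O(\sqrt d\log d)$ [ABI86].

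Put $s:=\max(1,\varepsilon^{-1/2})$. On $[-\sqrt d,\sqrt d]$, the degree-$k$ Taylor polynomial of the exponential has error $o(1)$ as $d\to\infty$. Comparing with fully independent signs, we get
$$\mathbb Ee^{\langle v,z\rangle/s}\le e^{1/(2s^2)}+o(1)\le e^\varepsilon$$
for all unit $z$. Hence $S\le s$.

Take $\sigma^2=d^{3/4}$, and keep only the squared norm of the output divided by $\sigma^2$. Under $Q_\sigma$ it is $\chi^2_d$. Under $P_\sigma$ it is $\chi^2_{d+2N}$, where $N$ is Poisson with mean $d^{1/4}/2$. By Jensen's inequality, the likelihood ratio at $y$ is
$$\mathbb E\,\frac{(y/2)^N\,\Gamma(d/2)}{\Gamma(d/2+N)}\ge\mathbb E\Big(\frac y{d+2N}\Big)^N\ge\exp\Big(\frac{d^{1/4}}2\log\frac yd-o(1)\Big).$$
This exceeds $e^{\varepsilon+1}$ when $y\ge d+4(\varepsilon+1)d^{3/4}$. By Stirling's formula, that event has $\chi^2_d$-probability $e^{-O(\sqrt d)}$. So $\delta^+(\sigma)\ge e^{-O(\sqrt d)}$.

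Now define $\delta$ by $\sigma=(1+\eta)S\,t(\delta)$. Then $\delta\le e^{-\Omega(d^{3/4})}=b^{-\omega(1)}$, and $\delta^+(\sigma)>\delta$ for large $d$. ∎
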